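# Bounds on Wasserstein distances between log-Sobolev distributions using polynomially many samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-in bounds on the 2-Wasserstein distance can need a sample size that is exponential in the dimension $d$, even after debiasing. We show that a log-Sobolev inequality alone makes a polynomial sample size sufficient. If two distributions have log-Sobolev constant at most a known $\sigma^2$, their distance can be bounded from above and below to within $\varepsilon\sigma\sqrt d$ using $d^{k(\varepsilon)}$ independent samples. No convexity, smoothness or overdispersion is assumed. The main step is an approximate converse to the contraction principle: every such distribution lies within $\varepsilon\sigma\sqrt d$ of an image of the standard Gaussian under a $\sigma L(\varepsilon)$-Lipschitz map, where $L(\varepsilon)$ does not depend on $d$. We also show that $k(\varepsilon)$ must be at least of order $\varepsilon^{-2}/\log(1/\varepsilon)$. The results are information-theoretic: our estimator uses exhaustive search, and our bounds on $k$ and $L$ are doubly exponential in a power of $1/\varepsilon$.

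**Keywords:** contraction, curse of dimensionality, log-Sobolev inequality, Markov chain Monte Carlo, Wasserstein distance.

## 1 Introduction

Wasserstein distances are a standard measure of the error of a sampling algorithm, but they are hard to estimate from its output. For general distributions the minimax error decays at a rate whose exponent is of order $1/d$ (Niles-Weed and Rigollet, 2022; Kato and Wang, 2026).

Papp and Sherlock (2022) therefore proposed to estimate bounds on the distance. They subtract one plug-in estimator from another, and prove that the difference is conservative when one distribution is *overdispersed*, meaning that its optimal transport map onto the other is a contraction. They use this to monitor Markov chain Monte Carlo (MCMC) in up to a thousand dimensions. Two difficulties remain. Overdispersion is hard to verify, and they prove that it persists along a chain only in Gaussian examples. Moreover, the bound can be tight only at exponential sample sizes (Remark 2).

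We ask whether both difficulties disappear under the condition that is commonly used to prove fast mixing, the log-Sobolev inequality. This condition gives no evident description of a distribution. The density may be rough, far from log-concave, or nonexistent. A recent preprint (arXiv:2612.27425) controls the distance between smooth strongly log-concave distributions through their low-order moments, but that approach cannot extend to log-Sobolev distributions (Proposition 1).

We show that the log-Sobolev inequality nevertheless suffices. The reason is that, up to a small error per coordinate, a wide enough Gaussian can always be contracted onto the distribution. To our knowledge, this is the first dimension-free Lipschitz transport theorem that assumes only a log-Sobolev inequality, and the first polynomial sample bound for the whole class.

### 1.1 Wasserstein distances and log-Sobolev inequalities

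For distributions $\mu,\nu$ on $\mathbb R^d$ and $p\in\{1,2\}$, let $W_p(\mu,\nu)=\inf(\mathbb E|X-Y|^p)^{1/p}$, the infimum being over couplings of $X\sim\mu$ and $Y\sim\nu$. We write $\mu\in\mathrm{LS}_d(\sigma^2)$ if
$$\mathrm{Ent}_\mu(f^2):=\mathbb E_\mu\Big[f^2\log\frac{f^2}{\mathbb E_\mu f^2}\Big]\le2\sigma^2\,\mathbb E_\mu|\nabla f|^2$$
for all smooth $f\in L^2(\mu)$. Such a distribution has covariance at most $\sigma^2I_d$. Two of them with the same mean are at distance at most $\sigma\sqrt{2d}$, so $\sigma\sqrt d$ is the natural unit of error.

### 1.2 Overview of results

Theorem 1 states that every $\mu\in\mathrm{LS}_d(\sigma^2)$ is within $\varepsilon\sigma\sqrt d$ of a $\sigma L(\varepsilon)$-Lipschitz image of the standard Gaussian. Theorem 2 deduces that $\mu$ can be learned to this accuracy from $d^{k(\varepsilon)}$ samples when $\sigma$ is known. This gives two-sided bounds on distances. Theorem 3 shows that the exponent must grow as $\varepsilon\to0$.

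Together, these results locate a threshold. As $d\to\infty$, the ratio $W_2(\mu,\nu)/\sqrt d$ can be estimated consistently, uniformly over $\mathrm{LS}_d(1)$, if and only if $\log n/\log d\to\infty$.

### 1.3 Organization of the paper

Section 2 states the main results, and Section 3 applies them to MCMC, including chains on the hypercube. Section 4 discusses related work and open problems. Appendix A lists the classical facts that we use, and Appendix B contains the proofs.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\gamma_d=\mathcal N_d(0,I_d)$, and $G_\#\mu$ for the image of $\mu$ under $G$. The empirical measure of $n$ independent samples from $\mu$ is $\hat\mu_n$, and $\hat\mu_n'$ is an independent copy. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Bounds on the Wasserstein distance

### 2.1 Assumptions and main results

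Our key result is structural.

**Theorem 1** (Approximate contraction). *For each $\varepsilon\in(0,1]$ there is $L(\varepsilon)\le\exp\exp(C\varepsilon^{-40})$ with the following property. For every $d\ge1$ and $\mu\in\mathrm{LS}_d(\sigma^2)$, there is a $\sigma L(\varepsilon)$-Lipschitz map $G:\mathbb R^d\to\mathbb R^d$ such that*
$$W_2(G_\#\gamma_d,\mu)\le\varepsilon\sigma\sqrt d.$$

Equivalently, $\mathcal N_d(0,\sigma^2L(\varepsilon)^2I_d)$ dominates an approximation of $\mu$ in the strong dispersive order of Giovagnoli and Wynn (1995). The map $G$ need not be an optimal transport map.

**Remark 1** (On the need for approximation). Every $\sigma$-Lipschitz image of $\gamma_d$ lies in $\mathrm{LS}_d(\sigma^2)$, but the exact converse fails already for $d=1$. The density proportional to $|x|^{1/2}$ on $[-1,1]$ satisfies a log-Sobolev inequality by the criterion of Bobkov and Götze (1999). It vanishes at its median, which Gaussian isoperimetry forbids for a Lipschitz image of a Gaussian.

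**Theorem 2** (Polynomial sample size). *For each $\varepsilon\in(0,1]$ there is $k(\varepsilon)\le\exp\exp(C\varepsilon^{-120})$ with the following property. Let $d\ge2$, $\sigma>0$, $r\in\mathbb N$ and $\alpha\in(0,1)$. Let $\mathcal M$ be either*

*(i) the class $\mathrm{LS}_d(\sigma^2)$, in which case $r=1$; or*

*(ii) the class of mixtures of at most $r$ members of $\mathrm{LS}_d(\sigma^2)$ whose means have norm at most $\sigma\sqrt d$.*

*If $n\ge r\,d^{k(\varepsilon)}\log(2/\alpha)$, there is an estimator $\tilde\mu_n$, based on $n$ independent samples from $\mu$, such that for every $\mu\in\mathcal M$,*
$$\mathbb P\big(W_2(\tilde\mu_n,\mu)\le\varepsilon\sigma\sqrt d\big)\ge1-\alpha.$$

The triangle inequality and a union bound give the following.

**Corollary 1** (Bounds for $W_2$). *In the setting of Theorem 2, let $\mu,\nu\in\mathcal M$ and $\widehat W=W_2(\tilde\mu_n,\tilde\nu_n)$. With probability at least $1-2\alpha$,*
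$$\widehat W-2\varepsilon\sigma\sqrt d\le W_2(\mu,\nu)\le\widehat W+2\varepsilon\sigma\sqrt d.$$
*The sample from $\mu$ need not be independent of the sample from $\nu$.*

**Remark 2** (On plug-in bounds). The upper bound of Papp and Sherlock is $U=W_2^2(\hat\nu_n,\hat\mu_n)-W_2^2(\hat\mu_n',\hat\mu_n)$. Take $\nu=\gamma_d$ and $\mu=\mathcal N_d(0,I_d/4)$, so that overdispersion holds. Expanding the squares gives $\mathbb EU-W_2^2(\mu,\nu)=(d-m_n)/2$. Here $m_n$ is the expected average inner product in an optimal matching of two standard Gaussian samples, and $m_n\le\mathbb E\max_jZ_1\cdot Z_j'\le\sqrt{2d\log n}$. The bias therefore exceeds $d/4$ whenever $n<e^{d/8}$.

### 2.2 Construction of the contraction

We build a Markov chain that starts from a slightly smoothed version of $\mu$. Its steps add Gaussian noise and then apply a Lipschitz map that nearly restores the previous marginal distribution. The noise destroys information about the starting point. By the log-Sobolev inequality, it does so at a definite rate until the distribution given the starting point is close to $\mu$. Fixing the starting point then leaves a Lipschitz function of the noise.

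The difficulty is that the score of a smoothed distribution has no dimension-free Lipschitz bound. Lemma 1 provides a substitute. If the Fisher information is nearly constant over an interval of the heat flow, then the flow is nearly a Wasserstein geodesic there. Its first half can then be undone by doubling and applying a contractive optimal transport map. Such an interval exists by the pigeonhole principle.

A second difficulty is that errors could grow exponentially under composition. We avoid this by fitting each map to the *current* marginal of the chain, so that errors only add. The current marginal may develop fine structure that slows the chain. An entropy count shows that a negligible total amount of extra noise removes it.

### 2.3 Limits to estimation

**Theorem 3** (Lower bound). *Let $\varepsilon\in(0,c)$ and let $d$ be large enough in terms of $\varepsilon$. If $n\le d^{\,c/(\varepsilon^2\log(1/\varepsilon))}$, then every estimator $\widehat W$ based on $n$ samples from each of $\mu$ and $\nu$, all independent, satisfies*
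$$\sup_{\mu,\nu\in\mathrm{LS}_d(1)}\mathbb P\big(|\widehat W-W_2(\mu,\nu)|>\varepsilon\sqrt d\big)\ge1/3.$$

**Corollary 2** (Threshold for consistency). *Let $n=n_d$ and $d\to\infty$. There are estimators with $|\widehat W-W_2(\mu,\nu)|/\sqrt d\to0$ in probability, uniformly over $\mu,\nu\in\mathrm{LS}_d(1)$, if and only if $\log n_d/\log d\to\infty$.*

Moments of bounded degree cannot be used to prove Theorem 2.

**Proposition 1** (Moments do not suffice). *There is $c>0$ such that, for every $k$, there are $d$ and $\mu,\nu\in\mathrm{LS}_d(1)$ with the same moments up to degree $k$ and with $W_2(\mu,\nu)\ge c\sqrt d$.*

## 3 Bounding the Wasserstein distance in MCMC

Let a Markov chain have marginals $\pi_t$ and a stationary distribution $\pi_\infty$ with finite second moment. Run $n$ independent copies until time $T$, and let $\tilde\pi_t$ be the estimator of Theorem 2(i) at time $t$. A union bound gives the next result.

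**Corollary 3** (Bounds for MCMC). *Suppose that $d\ge2$, that $\pi_0,\dots,\pi_T\in\mathrm{LS}_d(\sigma^2)$, and that $n\ge d^{k(\varepsilon)}\log(2(T+1)/\alpha)$. With probability at least $1-\alpha$, for all $t\le T$,*
$$|W_2(\tilde\pi_t,\tilde\pi_T)-W_2(\pi_t,\pi_\infty)|\le2\varepsilon\sigma\sqrt d+W_2(\pi_T,\pi_\infty).$$

As in Papp and Sherlock (2022), the final iterate stands in for the target. The hypothesis can often be checked by a standard recursion (see Vempala and Wibisono, 2019). Suppose that $X_{t+1}=F(X_t)+hZ_t$, where $Z_t\sim\gamma_d$ and $F$ is $\ell$-Lipschitz, as for the unadjusted Langevin algorithm with a Lipschitz gradient. By (A1) below, the log-Sobolev constants obey $\sigma_{t+1}^2\le\ell^2\sigma_t^2+h^2$. When $\ell<1$ they are bounded in $t$, for any Gaussian or deterministic start.

The results also cover discrete targets whose Glauber dynamics satisfies a log-Sobolev inequality, whatever the order of their interactions. On $\{-1,1\}^d$, the quantity $W_2^2/4$ is the Hamming transportation cost.

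**Corollary 4** (Spin systems). *Let $d\ge2$, and let $\mu$ be a distribution on $\{-1,1\}^d$ such that, for all $f$,*
$$\mathrm{Ent}_\mu(f^2)\le\kappa\sum_{x\sim y}\min\{\mu(x),\mu(y)\}\,(f(x)-f(y))^2,\tag{1}$$
*where the sum is over the edges of the hypercube. Let $\nu$ satisfy the same inequality. Given $\kappa$, one can estimate $W_2(\mu,\nu)$ to within $\varepsilon\sqrt d$, with probability $1-\alpha$, from $d^{k(\kappa,\varepsilon)}\log(2/\alpha)$ independent samples of each distribution.*

## 4 Discussion

### 4.1 General remarks

Our results concern the information that samples contain. The estimator searches a very large finite set, so it is not a practical replacement for the bounds of Papp and Sherlock or the coupling bounds of Biswas et al. (2019). Its error is additive and does not vanish when $\mu=\nu$. The proof of Theorem 3 shows that this is unavoidable, since it rules out testing $\mu=\nu$ against $W_2(\mu,\nu)>2\varepsilon\sqrt d$ at the stated sample sizes.

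### 4.2 Additional related work

Exact dimension-free Lipschitz maps from a Gaussian are known for strongly log-concave targets (Caffarelli, 2000; Kim and Milman, 2012). They are also known for certain Gaussian mixtures and semi-log-concave targets (Mikulincer and Shenfeld, 2024), and for log-Lipschitz perturbations (Fathi et al., 2024). These results use the form of the density. Theorem 1 gives up exactness and needs no such information.

Theorem 1 resembles the characterization of Bernoulli processes by a concentration property (Marton and Shields, 1994; see also Austin, 2018), although it has no stationarity assumption. Koehler et al. (2023) relate the log-Sobolev constant to the efficiency of score matching within a class of controlled complexity. Here the complexity bound is a consequence of the inequality.

Several of our tools are borrowed. Alternating noising and denoising appears in the proximal sampler (Chen et al., 2022) and in restart sampling (Xu et al., 2023). Inequality (2) is due to Carlier (2023). Bizeul and Klartag (2025) use Hermite truncation to learn Lipschitz functions in high dimension, and our selection rule is that of Yatracos (1985).

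### 4.3 Further work

The gap between the exponents in Theorems 2 and 3 is large, and we do not know the correct order. We also do not know whether a Poincaré inequality or Talagrand's transportation inequality could replace the log-Sobolev inequality.

## References

Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.

arXiv:2612.27425 (2026). Learning a distribution can be exponentially easier than learning its score. Preprint.

Austin, T. (2018). Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 128.

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Biswas, N., Jacob, P. E., and Vanetti, P. (2019). Estimating convergence of Markov chains with L-lag couplings. *NeurIPS*.

Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

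Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 163.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214.

Carlier, G. (2023). Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM J. Optim.*, 33.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.

Erdős, P. and Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 12.

Fathi, M., Mikulincer, D., and Shenfeld, Y. (2024). Transportation onto log-Lipschitz perturbations. *Calc. Var. PDE*, 63.

Giovagnoli, A. and Wynn, H. P. (1995). Multivariate dispersion orderings. *Statist. Probab. Lett.*, 22.

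Kato, K. and Wang, B. (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.

Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354.

Koehler, F., Heckett, A., and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.

Marton, K. and Shields, P. C. (1994). The positive-divergence and blowing-up properties. *Israel J. Math.*, 86.

Mikulincer, D. and Shenfeld, Y. (2024). The Brownian transport map. *Probab. Theory Related Fields*, 190.

Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173.

Papp, T. and Sherlock, C. (2022). Bounds on Wasserstein distances between continuous distributions using independent samples. arXiv:2203.11627. Later titled *Centered plug-in estimation of Wasserstein distances*.

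Vempala, S. and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*.

Villani, C. (2003). *Topics in Optimal Transportation*. AMS.

Xu, Y., Deng, M., Cheng, X., Tian, Y., Liu, Z., and Jaakkola, T. (2023). Restart sampling for improving generative processes. *NeurIPS*.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13.

## A Additional background

All distributions below have finite second moments. We normalize by the dimension, writing $\|Y\|^2=\mathbb E|Y|^2/d$ and $\mathsf w=W_2/\sqrt d$. For $\lambda,\lambda'$ with densities $p,p'$, set
$$\mathsf H(\lambda)=-\tfrac1d\mathbb E_\lambda\log p,\qquad\mathsf I(\lambda)=\tfrac1d\mathbb E_\lambda|\nabla\log p|^2,\qquad\mathsf I(\lambda\mid\lambda')=\tfrac1d\mathbb E_\lambda\big|\nabla\log\tfrac p{p'}\big|^2.$$
The heat flow is $\lambda_\tau=\lambda*\mathcal N_d(0,2\tau I_d)$. We call $\lambda$ *smoothed* if $\lambda=\rho_\tau$ for some $\rho$ and some $\tau>0$.

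### A.1 Log-Sobolev inequalities

See Bakry et al. (2014, Chapter 5) for (A1) and (A2), and Otto and Villani (2000) for (A3).

**(A1)** The log-Sobolev constant of a product is the maximum of the constants. An $\ell$-Lipschitz map multiplies the constant by at most $\ell^2$, and constants are subadditive under convolution. The constant is at most $1$ for $\gamma_d$ and for the uniform distribution on $\mathbb R/2\pi\mathbb Z$. It is at most $2$ for the uniform distribution on the sphere $\sqrt p\,S^{p-1}$, $p\ge2$.

**(A2)** If $\mu\in\mathrm{LS}_d(\sigma^2)$, then $\mathrm{Var}_\mu f\le\sigma^2\mathbb E_\mu|\nabla f|^2$. Every 1-Lipschitz function is sub-Gaussian under $\mu$ with variance proxy $\sigma^2$.

**(A3)** If $\mu\in\mathrm{LS}_d(\sigma^2)$ and $\lambda$ are both smoothed, then $\mathsf w(\lambda,\mu)\le\sigma^2\,\mathsf I(\lambda\mid\mu)^{1/2}$.

### A.2 The heat flow

The following hold because the heat flow is the Wasserstein gradient flow of the geodesically convex functional $-\mathsf H$ (Ambrosio et al., 2008, Chapters 10 and 11).

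**(H1)** The function $\tau\mapsto\mathsf I(\lambda_\tau)$ is non-increasing and at most $1/(2\tau)$. For smoothed $\lambda$ and $b\ge0$,
$$\mathsf H(\lambda_b)-\mathsf H(\lambda)=\int_0^b\mathsf I(\lambda_\tau)\,d\tau,\qquad\mathsf w(\lambda,\lambda_b)\le b\,\mathsf I(\lambda)^{1/2}.$$

**(H2)** $\mathsf w(\lambda_\tau,\lambda'_\tau)\le\mathsf w(\lambda,\lambda')$ and $\mathsf w(\lambda_\tau,\lambda)\le\sqrt{2\tau}$.

**(H3)** (HWI inequality.) For smoothed $\lambda,\lambda'$, we have $\mathsf H(\lambda')\le\mathsf H(\lambda)+\mathsf I(\lambda)^{1/2}\mathsf w(\lambda,\lambda')$.

**(H4)** For smoothed $\lambda$, any $\rho$ and $\tau>0$, we have $\mathsf H(\rho_\tau)\ge\mathsf H(\lambda)-\mathsf w(\rho,\lambda)^2/(2\tau)$. This is the integrated form of the evolution variational inequality $\frac12\frac d{d\tau}\mathsf w(\rho_\tau,\lambda)^2\le\mathsf H(\rho_\tau)-\mathsf H(\lambda)$.

We also use an identity for mixtures. It holds because the score of a mixture is the conditional expectation of the score of its random component.

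**(H5)** If $\lambda=\mathbb E\nu^X$ and $\tau>0$, then $\mathbb E\,\mathsf I(\nu^X_\tau\mid\lambda_\tau)=\mathbb E\,\mathsf I(\nu^X_\tau)-\mathsf I(\lambda_\tau)$.

## B Proofs

### B.1 Proof of Theorem 1

**Lemma 1** (Undoing noise). *Let $\lambda$ be smoothed, let $h>0$, and put $\Delta=\mathsf I(\lambda)-\mathsf I(\lambda_{2h})$. There is a 2-Lipschitz map $R:\mathbb R^d\to\mathbb R^d$ with $\mathsf w(R_\#\lambda_h,\lambda)\le4h\sqrt\Delta$.*

*Proof.* Write $V=\mathsf I(\lambda)>0$. By (H1) and (H3),
$$2h(V-\Delta)\le\mathsf H(\lambda_{2h})-\mathsf H(\lambda)\le\sqrt V\,\mathsf w(\lambda,\lambda_{2h}).$$
Since $V-\Delta\ge0$, squaring gives $\mathsf w(\lambda,\lambda_{2h})^2\ge4h^2(V-2\Delta)$.

By (H1) and the gluing lemma, there are $Y_j\sim\lambda_{jh}$, for $j=0,1,2$, such that $\|Y_1-Y_0\|$ and $\|Y_2-Y_1\|$ are at most $h\sqrt V$. Put $u=\|Y_0+Y_2-2Y_1\|$. The parallelogram law gives $u^2+\|Y_2-Y_0\|^2\le4h^2V$, so
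$$u^2+\|Y_2-Y_0\|^2-\mathsf w(\lambda,\lambda_{2h})^2\le8h^2\Delta.$$

By Kantorovich duality (Villani, 2003, Theorem 2.9), there is a proper lower semicontinuous convex function $\varphi$, with conjugate $\varphi^*$, such that
$$\|Y_2-Y_0\|^2-\mathsf w(\lambda,\lambda_{2h})^2=\tfrac2d\,\mathbb E[\varphi(Y_0)+\varphi^*(Y_2)-Y_0\cdot Y_2].$$
Let $P(z)=\arg\min_x\{\varphi(x)+|x-z|^2/2\}$ be its proximal map, which is 1-Lipschitz and the gradient of a convex function. For $z=P(x+y)$ we have $x+y-z\in\partial\varphi(z)$. Hence $\varphi(x)\ge\varphi(z)+(x+y-z)\cdot(x-z)$. Adding $\varphi^*(y)\ge z\cdot y-\varphi(z)$ yields
$$\varphi(x)+\varphi^*(y)-x\cdot y\ge|x-P(x+y)|^2.\tag{2}$$

Thus $v=\|Y_0-P(Y_0+Y_2)\|$ satisfies $u^2+2v^2\le8h^2\Delta$. With $R(y)=P(2y)$, we obtain $\|R(Y_1)-Y_0\|\le u+v\le\sqrt{12}\,h\sqrt\Delta$. ∎

The next result proves the theorem with additional Gaussian inputs.

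**Proposition 2.** *Let $\mu\in\mathrm{LS}_d(1)$ and $0<\theta\le1/100$. There are an integer $q\le\exp(C\theta^{-20})$ and a $3^q$-Lipschitz map $F:\mathbb R^{qd}\to\mathbb R^d$ with $\mathsf w(F_\#\gamma_{qd},\mu)\le7\sqrt\theta$.*

*Proof.* **Step 1: Parameters.** Set
$$a=\theta^3/3,\qquad\eta=\theta^9,\qquad K=\lceil\theta^{-19}\rceil,\qquad s_j=a(\eta/3)^{K-j}\quad(0\le j\le K).$$
The interval $[\theta,2\theta]$ contains at least $1/(2\theta^2)$ non-overlapping intervals of length $3a$. Since $\mathsf I(\mu_\theta)\le1/(2\theta)$, one of them, $[t_0,t_0+3a]$, satisfies
$$\mathsf I(\mu_{t_0+3a})\ge A^2-\theta,\qquad\text{where }A^2:=\mathsf I(\mu_{t_0})\le1/(2\theta).\tag{3}$$

**Step 2: The chain.** Let $X\sim\mu$. Each occurrence of $Z$ or $Z'$ below denotes a new independent standard Gaussian vector. The state consists of a random vector $Y$ and a deterministic time $t$. We write $\lambda$ for the law of $Y$, and $\lambda^x$ for its law given $X=x$.

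Start from $Y=X+\sqrt{2t_0}Z$ and $t=t_0$. **Stop** as soon as
$$\mathbb E\,\mathsf I(\lambda^X_a)\le A^2+2\theta.\tag{4}$$
Until then, make one of the following two moves.

*Smoothing move.* If $\mathsf I(\lambda_{s_0})>A^2+\theta$, set
$$Y^+=Y+\sqrt{2s_0}\,Z,\qquad t^+=t+s_0.$$

*Mixing move.* Otherwise $\mathsf I(\lambda_{s_0})\le A^2+\theta\le1/\theta$. Some $j<K$ then satisfies
$$\mathsf I(\lambda_{s_j})-\mathsf I(\lambda_{s_{j+1}})\le1/(\theta K)\le\eta^2.$$
Put $s=s_j$ and $h=s/\eta$, so that $s+2h\le s_{j+1}\le a$. Lemma 1, applied to $\lambda_s$, gives a 2-Lipschitz map $R$ such that $\rho=R_\#\lambda_{s+h}$ satisfies
$$\mathsf w(\rho,\lambda_s)\le4h\eta=4s.\tag{5}$$
Set
$$Y^+=R\big(Y+\sqrt{2(s+h)}\,Z\big)+\sqrt{2s}\,Z',\qquad t^+=t+2s.$$
The new law is $\lambda^+=\rho_s$.

All of these choices depend only on laws, so the sequence of moves is deterministic. The law $\lambda$ is always smoothed.

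**Step 3: Effect of one move.** We track three quantities:
$$\delta=\mathsf w(\lambda,\mu_t),\qquad D=\mathsf H(\lambda)-\mathsf H(\mu_t),\qquad J=\tfrac1d\,\mathrm{MI}(X;Y),$$
where MI denotes mutual information. Initially $\delta=D=0$. Since $\mu$ has covariance at most $I_d$, the initial value of $J$ is at most $\frac12\log(1+\frac1{2t_0})\le\frac1{4\theta}$. Note that $\mathsf I(\mu_\tau)\le A^2$ for all $\tau\ge t_0$.

A smoothing move does not increase $\delta$ or $J$, by (H2) and data processing. By (H1), it increases $\mathsf H(\lambda)$ by at least $s_0(A^2+\theta)$, and $\mathsf H(\mu_t)$ by at most $s_0A^2$. Hence
$$D^+\ge D+\theta s_0.\tag{6}$$

For a mixing move, (H2) and (5) give
$$\delta^+\le\mathsf w(\rho,\mu_{t+s})\le4s+\mathsf w(\lambda_s,\mu_{t+s})\le\delta+4s.\tag{7}$$
By (H4) and (5), $\mathsf H(\rho_s)\ge\mathsf H(\lambda_s)-8s\ge\mathsf H(\lambda)-8s$. Hence
$$D^+\ge D-(8+2A^2)s.\tag{8}$$

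To bound $J^+$ for a mixing move, define
$$J(\tau)=\tfrac1d\mathrm{MI}(X;Y+\sqrt{2\tau}Z)=\mathsf H(\lambda_\tau)-\mathbb E\,\mathsf H(\lambda^X_\tau),\qquad\tau>0.$$
Data processing gives $J^+\le J(s+h)$ and $J(s)\le J$. For $\tau\in[s,s+h]\subset[s_0,a]$, monotonicity and the failure of (4) give
$$\mathbb E\,\mathsf I(\lambda^X_\tau)-\mathsf I(\lambda_\tau)\ge\mathbb E\,\mathsf I(\lambda^X_a)-\mathsf I(\lambda_{s_0})\ge\theta.$$
Integrating over $[s,s+h]$ and using (H1),
$$J^+\le J-\theta h.\tag{9}$$

**Step 4: Termination.** At any stage, let $S$ be the sum of $h$ over the mixing moves made so far. The corresponding sum of $s$ is $\eta S$. Let $B$ be $s_0$ times the number of smoothing moves made so far. Since $J\ge0$, inequalities (9) and (7) imply
$$S\le\frac1{4\theta^2},\qquad\delta\le4\eta S\le\theta^7.\tag{10}$$
By (H3), $D\le A\delta$. Combining this with (6) and (8),
$$\theta B\le(8+2A^2+4A)\,\eta S\le\frac2\theta\,\eta S.$$
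It follows that $B\le\theta^5/2$ and
$$t-t_0=B+2\eta S\le\theta^5\le a.\tag{11}$$
Each move increases $S+B$ by at least $s_0$. The chain therefore stops after at most $1/(2\theta^2s_0)$ moves.

**Step 5: The final state.** Let $Y'\sim\mu_t$ be optimally coupled with $Y$, and let $\nu^x$ be the law of $Y'$ given $X=x$. Then $\mathbb E\nu^X=\mu_t$, and $\delta_x=\mathsf w(\nu^x,\lambda^x)$ satisfies $\mathbb E\delta_X\le\delta$.

By (H1)–(H3), $|\mathsf H(\nu^x_\tau)-\mathsf H(\lambda^x_\tau)|\le\delta_x/\sqrt{2a}$ for $\tau\ge a$. Therefore
$$a\,\mathsf I(\nu^x_{2a})\le\mathsf H(\nu^x_{2a})-\mathsf H(\nu^x_a)\le a\,\mathsf I(\lambda^x_a)+\sqrt{2/a}\,\delta_x.$$
Since $\sqrt2\,a^{-3/2}\theta^7\le\theta$, inequalities (4) and (10) give $\mathbb E\,\mathsf I(\nu^X_{2a})\le A^2+3\theta$. By (11), $t+2a\le t_0+3a\le2\theta$. Now (H5) and (3) yield
$$\mathbb E\,\mathsf I(\nu^X_{2a}\mid\mu_{t+2a})\le4\theta.$$

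By (A1), $\mu_{t+2a}\in\mathrm{LS}_d(2)$. So (A3) and Jensen's inequality give $\mathbb E\,\mathsf w(\nu^X_{2a},\mu_{t+2a})\le4\sqrt\theta$. Using (H2),
$$\mathbb E\,\mathsf w(\lambda^X_{2a},\mu)\le\theta^7+4\sqrt\theta+2\sqrt\theta\le7\sqrt\theta.$$
Fix a point $x$ with $\mathsf w(\lambda^x_{2a},\mu)\le7\sqrt\theta$.

The distribution $\lambda^x_{2a}$ is obtained by running the chain from $X=x$ and adding $\sqrt{4a}Z$. It is therefore the law of a function $F$ of $q$ independent Gaussian vectors, where
$$q\le\frac2{\theta^2s_0}\le\exp(C\theta^{-20}).$$
All noise coefficients are at most one. A Lipschitz bound $\ell\ge1$ thus becomes at most $\ell+1\le3\ell$ when one vector is added. It becomes at most $2\ell+3\le9\ell$ in a mixing move, which uses two vectors. Hence $F$ is $3^q$-Lipschitz. ∎

**Lemma 2** (Reducing the number of inputs). *For $q\ge1$ and $\beta\in(0,1)$, there is $g:\mathbb R\to\mathbb R^q$ with Lipschitz constant at most $(Cq/\beta)^{Cq}$ such that $W_2(g_\#\gamma_1,\gamma_q)\le\beta$.*

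*Proof.* Split $\mathbb R$ into $N\ge2$ intervals of equal Gaussian mass, and move the mass of each to its conditional mean. These means have absolute value at most $\sqrt N$. The bounded intervals have total length at most $2\sqrt{2\log N}$, so they contribute at most $8(\log N)/N$ to the squared cost. The two tails contribute at most $\sqrt{6/N}$, by Cauchy–Schwarz.

Take the $q$-fold product and $N=\lceil Cq^2/\beta^4\rceil$. Then $\gamma_q$ is within $\beta/2$ of the uniform distribution on points $y_1,\dots,y_M$, where $M=N^q$ and $|y_i|\le b:=\sqrt{qN}$.

Put $\xi=\beta^2/(16b^2)$. Let $g_0$ equal $y_i$ on $[(i-1)/M,(i-\xi)/M]$, interpolate linearly between these intervals, and keep $g_0$ constant after the last one. Then $g_0$ is $(2bM/\xi)$-Lipschitz. It differs from the corresponding step function by at most $2b\sqrt\xi=\beta/2$ in $L^2[0,1]$. Take $g=g_0\circ\Phi$, where $\Phi$ is the Gaussian distribution function. ∎

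*Proof of Theorem 1.* By scaling, assume that $\sigma=1$. Apply Proposition 2 with $\theta=\varepsilon^2/100$, and Lemma 2 with $\beta=3^{-q}\varepsilon/4$. The map $\Psi(z)=(g(z_1),\dots,g(z_d))$ has the same Lipschitz bound as $g$, and $W_2(\Psi_\#\gamma_d,\gamma_{qd})\le\beta\sqrt d$. Hence $G=F\circ\Psi$ satisfies
$$\mathsf w(G_\#\gamma_d,\mu)\le0.7\varepsilon+3^q\beta\le\varepsilon.$$
Its Lipschitz constant is at most $3^q(Cq/\beta)^{Cq}\le\exp\exp(C\varepsilon^{-40})$. ∎

### B.2 Proof of Theorem 2

Assume that $\sigma=1$ and put $\zeta=(\varepsilon/5)^3$. Let $\mathcal K$ consist of the members of $\mathrm{LS}_d(1)$ whose mean has norm at most $\sqrt d$. By (A2), they satisfy $\mathbb E|X|^2\le2d$ and $\mathbb E|X|^4\le12d^2$. We first prove (ii).

**A net.** For $\lambda\in\mathcal K$, take $G$ from Theorem 1 with accuracy $\zeta/4$, and write $L=L(\zeta/4)$. Then $\mathbb E_{\gamma_d}|G|^2\le4d$. Expand $G=\sum_jG_j$ into Hermite components of degree $j$. We have
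$$\sum_jj\,\mathbb E|G_j|^2=\mathbb E\|\nabla G\|_{\mathrm F}^2\le L^2d.$$
Truncating at degree $\ell=\lceil16L^2/\zeta^2\rceil$ therefore changes $G$ by at most $\zeta\sqrt d/4$ in $L^2(\gamma_d)$.

The truncation lies in a ball of radius $2\sqrt d$ in a Hilbert space of dimension $N=d\binom{d+\ell}\ell\le d^{2\ell+1}$. This ball has a $(\zeta\sqrt d/4)$-net of size at most $(17/\zeta)^N$. So $\mathcal K$ is covered by that many $W_2$-balls of radius $3\zeta\sqrt d/4$. Choosing a member of $\mathcal K$ from each ball that meets it gives a net of radius $3\zeta\sqrt d/2$.

For the mixture weights, use an $\ell_1$-net of the simplex with radius $\zeta/3$ and size at most $(7/\zeta)^r$. Members of $\mathcal K$ are within $3\sqrt d$ of each other, so rounding the weights costs at most $\zeta\sqrt d/2$ in $W_1$. We obtain a $W_1$-net $\rho^1,\dots,\rho^M\in\mathcal M$ of radius $2\zeta\sqrt d$, with
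$$\log M\le2rN\log(17/\zeta).$$

**Selection.** For each pair $i,j$, choose a 1-Lipschitz function $f_{ij}$ with $f_{ij}(0)=0$ and $\int f_{ij}\,d(\rho^i-\rho^j)=W_1(\rho^i,\rho^j)$. Define
$$\Lambda(\lambda,\lambda')=\max_{i,j}\Big|\int f_{ij}\,d(\lambda-\lambda')\Big|.$$
This pseudometric is at most $W_1$, and equals $W_1$ on the net. Let $\tilde\mu_n$ be the first net element that minimizes $\Lambda(\cdot,\hat\mu_n)$.

Under each component of $\mu$, the mean of $f_{ij}$ lies in $[-\sqrt{2d},\sqrt{2d}]$. By (A2) and Hoeffding's lemma, $f_{ij}(X)$ is sub-Gaussian with variance proxy $1+2d\le3d$. Hence
$$\mathbb P\big(\Lambda(\hat\mu_n,\mu)>\zeta\sqrt d\big)\le2M^2e^{-n\zeta^2/6}.$$
This is at most $\alpha$ when $n\ge r\,d^{k(\varepsilon)}\log(2/\alpha)$, for a suitable $k(\varepsilon)\le\exp\exp(C\varepsilon^{-120})$.

Outside this event, let $\rho^i$ be within $2\zeta\sqrt d$ of $\mu$ in $W_1$. Then
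$$W_1(\tilde\mu_n,\rho^i)=\Lambda(\tilde\mu_n,\rho^i)\le2\Lambda(\hat\mu_n,\rho^i)\le6\zeta\sqrt d.$$
So $W_1(\tilde\mu_n,\mu)\le8\zeta\sqrt d$. For a $W_1$-optimal coupling $(X,Y)$ of these distributions, Hölder's inequality gives
$$\mathbb E|X-Y|^2\le(\mathbb E|X-Y|)^{2/3}(\mathbb E|X-Y|^4)^{1/3}\le(8\zeta\sqrt d)^{2/3}(192d^2)^{1/3}\le\varepsilon^2d.$$
This proves (ii).

For (i), average the first $n_1=\lceil8\log(2/\alpha)\rceil$ observations. The average has log-Sobolev constant at most $1/n_1$. By (A2), it lies within $\sqrt d$ of the mean except with probability $e^{-n_1d/8}\le\alpha/2$. Subtract it from the remaining observations, apply (ii) with $r=1$ and level $\alpha/2$, and translate back. Enlarging $k(\varepsilon)$ by a constant accounts for the extra samples. ∎

### B.3 Lower bounds

*Proof of Theorem 3.* Let $p=\lfloor d/2\rfloor$. We work in $\mathbb R^{2p}$, adding a zero coordinate if $d$ is odd. Let $k\ge4$, and let $\Gamma:(\mathbb R^p)^{\otimes k}\to\mathbb R^p$ have independent standard Gaussian entries.

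For orthonormal $u,e$, the derivative $Q(u,e)$ of $u^{\otimes k}$ in the direction $e$ has norm $\sqrt k$. Consider the Gaussian process $w\cdot\Gamma Q(u,e)$, indexed by such pairs and by unit vectors $w$. It has variance $k$, and its canonical metric is at most $k^2(|u-u'|+|e-e'|+|w-w'|)$. Dudley's inequality bounds its expected supremum by
$$C\int_0^{2\sqrt k}\sqrt{p\log(Ck^2/\tau)}\,d\tau\le C\sqrt{kp\log k}.$$
Set $\beta=c_1/\sqrt{k\log k}$ for a small absolute constant $c_1$. With probability at least $0.9$, the map $f(\sqrt p\,u)=\beta\,\Gamma u^{\otimes k}$ is then 1-Lipschitz on $\sqrt p\,S^{p-1}$. Call such $\Gamma$ *good*.

Let $U$ be uniform on $S^{p-1}$ and let $Z\sim\gamma_p$ be independent of it. Define $\nu^\Gamma$ and $\mu$ as the laws of
$$\tfrac12\big(\sqrt p\,U,\ f(\sqrt p\,U)\big)\qquad\text{and}\qquad\tfrac12\big(\sqrt p\,U,\ \beta Z\big).$$
For good $\Gamma$, both lie in $\mathrm{LS}_d(1)$ by (A1). A point $(x,y)$ with $x$ on the sphere is at distance at least $|y-f(x)|/\sqrt2$ from the graph of $f$. Hence, for good $\Gamma$,
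$$W_2(\mu,\nu^\Gamma)\ge\beta\sqrt{p/8}\ge\beta\sqrt d/5.$$
Take the largest $k$ with $\beta>10\varepsilon$. Then $k\ge c/(\varepsilon^2\log(1/\varepsilon))$, and the distance exceeds $2\varepsilon\sqrt d$.

Now draw $n\le d^{k/4}$ samples from $\nu^\Gamma$ and average over $\Gamma$. Given $U_1,\dots,U_n$, the last $p$ coordinates, divided by $\beta/2$, form $p$ independent $\mathcal N_n(0,I_n+E)$ vectors. Here $E_{ij}=(U_i\cdot U_j)^k$ for $i\ne j$, and $E_{ii}=0$. Under $\mu$ the same description holds with $E=0$.

When $\|E\|_{\mathrm F}\le1/2$, the conditional relative entropy is at most $p\|E\|_{\mathrm F}^2$. Moreover,
$$p\,\mathbb E\|E\|_{\mathrm F}^2\le pn^2(2k/p)^k\to0\qquad(d\to\infty).$$
By Pinsker's inequality, the total variation distance between the two experiments tends to zero.

An estimator with error at most $\varepsilon\sqrt d$ distinguishes the pair $(\mu,\mu)$ from the pairs $(\mu,\nu^\Gamma)$ with $\Gamma$ good. Its error probability at $(\mu,\mu)$ and its largest error probability over those pairs must therefore sum to at least $0.9-o(1)$. ∎

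*Proof of Corollary 2.* If $\log n_d/\log d\to\infty$, use Corollary 1 with $\alpha=1/d$ and with $\varepsilon$ tending to zero slowly enough. Otherwise $n_d$ is bounded by a fixed power of $d$ along a subsequence, and Theorem 3 applies with a small fixed $\varepsilon$. ∎

*Proof of Proposition 1.* Take a 3-regular graph $(V,E)$ of girth greater than $k$ (Erdős and Sachs, 1963), and orient its edges. Let $\phi_v$ and $\psi_e$ be independent uniform angles. In $\mathbb C^E=\mathbb R^d$, let $\mu$ and $\nu$ be the laws of
$$6^{-1/2}\big(e^{i(\phi_u-\phi_v)}\big)_{uv\in E}\qquad\text{and}\qquad6^{-1/2}\big(e^{i\psi_e}\big)_{e\in E}.$$
The graph Laplacian has norm at most $6$, so both are 1-Lipschitz images of flat tori. They lie in $\mathrm{LS}_d(1)$ by (A1). Any $k$ edges form a forest, so their angle differences are independent and uniform. The moments therefore agree up to degree $k$.

For an integer $N$, the support of $\mu$ is covered by $N^{|V|}=N^{2|E|/3}$ balls of radius $3\sqrt{|E|}/N$. For $X\sim\nu$, any point $y$ and any $b>0$,
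$$\mathbb P\big(|X-y|\le b\sqrt{|E|}\big)\le e^{|E|}\prod_e\mathbb E\,e^{-|X_e-y_e|^2/b^2}\le(Cb)^{|E|}.$$
The $(\sqrt{|E|}/N)$-neighbourhood of the support of $\mu$ thus has $\nu$-measure at most $(CN^{-1/3})^{|E|}$. This is at most $1/2$ for a large absolute constant $N$. Hence $W_2^2(\mu,\nu)\ge|E|/(2N^2)=d/(4N^2)$. ∎

### B.4 Proof of Corollary 4

Let $b=\varepsilon/4$, and let $\mu'$ be the law of $X+bZ$, where $X\sim\mu$ and $Z\sim\gamma_d$ are independent. For smooth $g$, put $f(x)=(\mathbb E\,g(x+bZ)^2)^{1/2}$. The chain rule for entropy and the Gaussian log-Sobolev inequality give
$$\mathrm{Ent}_{\mu'}(g^2)\le2b^2\,\mathbb E_{\mu'}|\nabla g|^2+\mathrm{Ent}_\mu(f^2).$$

Suppose that $x$ and $y$ differ only in coordinate $i$. For $z$ on the segment between them, the density of $z+bZ$ is at most $e^{1/(2b^2)}$ times the sum of the densities of $x+bZ$ and $y+bZ$. The triangle inequality in $L^2$ and integration along the segment then give
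$$(f(x)-f(y))^2\le4e^{1/(2b^2)}\,\mathbb E\big[(\partial_ig)^2(x+bZ)+(\partial_ig)^2(y+bZ)\big].$$
Substituting into (1) shows that $\mu'\in\mathrm{LS}_d(\sigma^2)$ with $\sigma^2=b^2+2\kappa e^{1/(2b^2)}$. The same holds for the analogous distribution $\nu'$.

Adding noise to the data produces samples from $\mu'$ and $\nu'$, and
$$|W_2(\mu',\nu')-W_2(\mu,\nu)|\le2b\sqrt d=\varepsilon\sqrt d/2.$$
Apply Corollary 1 with accuracy $\varepsilon/(4\sigma)\le1$ and level $\alpha/2$. ∎
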